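# An analysis of how wrong naive Bayes can be on noise-free, uniformly distributed data

Claude

*Autonomous unpublished manuscript*

**Abstract**

When examples are uniformly distributed over the state space, naive Bayes is known to be optimal for any noise-free two-class concept with a single example of class 0. This paper asks what can be guaranteed for an arbitrary concept in the same setting, given exact probabilities. First, we prove that with two classes and two features the worst-case error (a supremum over concepts and domain sizes) is exactly 3/4. Next, we show that a two-class concept with $l$ examples of class 0 causes at most $4l$ mistakes, and we derive a corresponding bound in terms of the entropies of the class-conditional marginals. Both bounds are tight up to constant factors. We then show that with many features the two-class error can exceed 0.775, but that it always stays below 39/40 (16/17 for equal priors), whatever the number of features and values. Finally, we show that no such guarantee exists for three classes, by constructing a concept with four features and equal priors on which naive Bayes misclassifies every example.

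## 1. Introduction

The naive Bayes classifier treats features as independent given the class, and it often classifies well when they are not. Explanations of this success have frequently been sought in the simplest available setting, where the class is a deterministic function of the features and all examples are equally likely. In this setting, (Domingos & Pazzani, 1997) prove optimality for conjunctions and disjunctions, and (Rish et al., 2001) extend it to every concept on nominal features that has exactly one example of class 0. The latter paper also simulates random concepts on two features, finding that the average error grows with the prior $P(0)$ and with the entropy of the marginals $P(X_i|0)$.

How far can these results be extended? Since the Bayes risk is zero and the classifier knows its probabilities exactly, one might expect it to be at least as good as guessing on every concept. We show that this is far from true. With two classes and two features, the error can come arbitrarily close to 3/4, and it never exceeds 3/4. More features make larger errors possible. Surprisingly, they cannot drive the accuracy to zero: on every two-class concept, naive Bayes is right on more than 1/40 of the examples. With three classes, on the other hand, it can be wrong on all of them. We also give worst-case versions of the two empirical trends, bounding the two-class error by the prior and by the marginal entropies.

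Earlier error bounds for naive Bayes depend on the strength of feature dependence or on the quality of the approximating model. For example, (Kuncheva & Hoare, 2008) give a tight dependency-related bound for two binary features, and (Ekdahl & Koski, 2006) bound the loss due to model approximation. Our bounds place no further restriction on the dependence within each class. Some assumption on the distribution of examples is necessary, however: with sufficiently many arbitrarily correlated signals, an agent who treats them as conditionally independent can be led to essentially any belief in each state (Levy et al., 2022).

Our analysis draws on the study of halfspaces. On the uniform Boolean cube, halfspaces are well correlated with linear functions (Gotsman & Linial, 1994; Keller & Klein, 2019). We need a bounded form of this fact with constants that do not depend on the domains. We prove it by combining the Khintchine-inequality argument behind the Gotsman–Linial bound with a standard reduction to the cube by random pairs of values, in the spirit of (Blais et al., 2010). We also use the duality between $\ell_1$ approximation and approximate resilience from (Dachman-Soled et al., 2015). That paper shows that monotone functions can be arbitrarily close to functions about which no single feature is informative. Thus the argument for many features has to use more than the monotonicity of the naive Bayes rule.

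As in (Rish et al., 2001), only the bias of the classifier is studied. Equivalently, it is trained without smoothing on the complete table of examples.

## 2. Definitions and Background

Let $\mathbf X=(X_1,\dots,X_n)$ be a vector of features, where $X_i$ takes values in a domain $D_i$ of finite size $k_i$, and let $\Omega=D_1\times\dots\times D_n$. The class $C$ takes values in $\{0,\dots,m-1\}$. Every class and every feature value has positive probability. Naive Bayes selects the class $NB(\mathbf x)$ that maximizes
$$f_c(\mathbf x)=P(c)\prod_{i=1}^nP(x_i|c),$$
with ties resolved by any fixed order of the classes. The risk of a hypothesis $h$ is $R(h)=P(h(\mathbf X)\ne C)$. We write $R_{NB}$ for the risk of naive Bayes and $\alpha=1-R_{NB}$ for its accuracy. Logarithms and entropies are to base $e$.

A *grid concept* is a problem in which $\mathbf X$ is uniform on $\Omega$ and $C$ is a function of $\mathbf X$, so that the Bayes risk is zero. More generally, a *product problem* is one in which $P(\mathbf x)=\prod_iP(x_i)$, with or without noise. Note that this is independence of the features *before* conditioning on the class, which is different from the naive Bayes assumption. All our lower bounds use grid concepts, while the upper bounds, apart from the one involving entropy, hold for all two-class product problems.

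A function on $\Omega$ is *additive* if it has the form $\sum_ia_i(x_i)$. A *halfspace* is a set on which an additive function exceeds a threshold.

For a two-class product problem, we denote
$$p=P(0),\qquad r_i(x_i)=P(0|x_i),\qquad G=\{\mathbf x:NB(\mathbf x)=0\}.$$
The Bayes rule gives $f_0=P(\mathbf x)\,p\,U$ and $f_1=P(\mathbf x)(1-p)V$, where
$$U=\prod_i\frac{r_i(x_i)}{p},\qquad V=\prod_i\frac{1-r_i(x_i)}{1-p}.\tag{1}$$
Thus naive Bayes compares $\sum_i\log\frac{r_i}{1-r_i}$ with a constant. No example has both $r_i(x_i)=0$ and $r_j(x_j)=1$, since every example has positive probability. We may therefore replace infinite terms by sufficiently large finite ones. Lowering the threshold slightly if ties go to class 0, we obtain
$$G=\Big\{\mathbf x:\sum_ia_i(x_i)>\theta\Big\},\quad\text{with $a_i$ a strictly increasing function of $r_i$.}\tag{2}$$

## 3. Naive Bayes on two-feature problems

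We begin with the setting of the simulations in (Rish et al., 2001), where a concept is a matrix of 0s and 1s.

**Theorem 1** *On every two-class product problem with two features, $R_{NB}\le 3/4$.*

**Proof.** By symmetry assume $p\le1/2$. Represent the values of each feature by consecutive subintervals of $[0,1]$, with lengths equal to their probabilities, in order of decreasing $r_i$. Then $\mathbf X$ is uniform on the unit square. By (2), there is $b\in[0,1]$ such that $G$ contains $Q=[0,b)^2$ and is disjoint from $Q'=(b,1]^2$. Counting only the correct decisions in these two squares gives
$$\alpha\ge P(Q,C=0)+(1-b)^2-P(Q',C=0)=(1-b)^2+\int_0^b\big(r_1(t)+r_2(t)\big)dt-p,\tag{3}$$
where the equality is inclusion–exclusion.

For $t<b$, the point $(t,t)$ is in $G$. Write $z=(r_1(t)+r_2(t))/2$. Then (1) and $r_1r_2\le z^2$ yield
$$0\le(1-p)r_1r_2-p(1-r_1)(1-r_2)=(1-2p)r_1r_2-p(1-2z)\le(1-p)z^2-p(1-z)^2.$$
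Hence $z\ge\sigma$, where $\sigma=\sqrt p/(\sqrt p+\sqrt{1-p})$. The integral in (3) is therefore at least $2\sigma b$. It is also at most $2p$.

Let $\tau=2\sqrt{p(1-p)}$. We consider two cases.

Case $\tau\ge1/2$. Completing the square gives
$$\alpha\ge(1-b)^2+2\sigma b-p\ge 1-p-(1-\sigma)^2=\frac{(1-p)\tau}{1+\tau}.$$
Since $1-p=(1+\sqrt{1-\tau^2})/2\ge(2-\tau)/2$, it suffices to check that $2\tau(2-\tau)\ge1+\tau$. This is the inequality $(2\tau-1)(1-\tau)\ge0$.

Case $\tau<1/2$. Here $p\le\tau^2/2<1/8$, and $b\le p/\sigma=p+\tau/2<3/8$. Thus (3) gives $\alpha\ge(5/8)^2-1/8>1/4$. ∎

To show that the constant is correct, we need two lemmas, which will also be used later. The first removes noise from a problem without affecting naive Bayes.

**Lemma 2** *Let $n\ge2$, let $\mathbf X$ be uniform, and let all $P(c|\mathbf x)$ be multiples of $1/K$. Then there is a grid concept with domain sizes $Kk_1,Kk_2,k_3,\dots,k_n$ that has the same priors and the same naive Bayes error.*

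**Proof.** Replace the first two features by $(X_1,S_1)$ and $(X_2,S_2)$, where $S_1,S_2$ are independent and uniform on $\mathbb Z_K$. For each $\mathbf x$, partition $\mathbb Z_K$ into parts of sizes $KP(c|\mathbf x)$, and assign the class whose part contains $S_1+S_2$. The joint distribution of $(\mathbf X,C)$ is unchanged, and each $S_j$ by itself is independent of $(\mathbf X,C)$. Thus every discriminant function is simply divided by $K^2$. ∎

We call a problem *blind* if $\mathbf X$ is uniform and $P(c|x_i)=1/m$ for all $c$, $i$ and $x_i$. (For two classes, this is known as 1-resilience.) On a blind problem all discriminant functions are equal, so a small perturbation can steer the classifier.

**Lemma 3** *Consider a blind problem with $n\ge2$ and rational probabilities. Let $h(\mathbf x)=\arg\max_c\sum_ia_{i,c}(x_i)$, where the maximizer is unique for every $\mathbf x$. Then for every $\epsilon>0$ there is a grid concept with $n$ features, $m$ equally likely classes, and $R_{NB}\ge R(h)-\epsilon$.*

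**Proof.** Without changing $h$, we can make the scores rational and arrange that $\sum_ca_{i,c}(x_i)=0$ for all $i$ and $x_i$. Moving constants into the first feature, we can also arrange that $E\,a_{i,c}(X_i)=0$ for $i\ge2$.

Now replace $X_1$ by $(X_1,J)$, where $J$ is independent and uniform on $\{1,\dots,K\}$, and subtract $K\cdot E\,a_{1,c}$ from $a_{1,c}$ when $J=1$. All scores then have mean zero and still sum to zero over $c$. Their maximizer is $h$ whenever $J\neq1$. Scale them by a positive rational so that $|\sum_ia_{i,c}|\le1/m$ everywhere.

For rational $t\in(0,1)$, define
$$P_t(c|\mathbf x)=(1-t)P(c|\mathbf x)+t\Big(\frac1m+\sum_ia_{i,c}(x_i)\Big).$$
This problem has equal priors, and $P_t(c|x_i)=1/m+t\,a_{i,c}(x_i)$. Hence naive Bayes maximizes
$$\sum_i\log\big(1+mt\,a_{i,c}(x_i)\big)=mt\sum_ia_{i,c}(x_i)+O(t^2).$$
For fixed $K$ and small enough $t$, it agrees with $h$ whenever $J\ne1$, so its error is at least $R(h)-1/K-t$. Lemma 2 completes the proof. ∎

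**Theorem 4** *For every $\epsilon>0$ there is a two-class grid concept with two features, equal priors, and $R_{NB}\ge3/4-\epsilon$.*

**Proof.** On $\{0,1\}^2$, assign class 0 when $x_1\ne x_2$. This problem is blind. Take
$$a_{1,0}(x_1)=2x_1-2,\qquad a_{2,0}(x_2)=2x_2-1,\qquad a_{i,1}=-a_{i,0}.\tag{4}$$
The resulting $h$ selects class 0 only at $(1,1)$, and is therefore correct only at $(0,0)$. Now apply Lemma 3. ∎

Replicating values makes the two domains equal in size. Thus 3/4 is also the exact supremum of the error over square matrices.

## 4. Naive Bayes on rare and low-entropy classes

We now allow any number of features. A single example of class 0 causes no mistakes. How many can $l$ examples cause? The following lemma limits how often naive Bayes selects a rare class.

**Lemma 5** *In a two-class product problem, let $\beta=P(G)$ and $\omega=p/(1-p)$. Then*
$$\beta\le\omega+\sqrt{(e^\omega-1)\beta(1-\beta)}.$$

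**Proof.** Since the features are independent, the functions in (1) satisfy $EU=EV=1$. The variables $r_i(X_i)-p$ are projections of $1_{C=0}-p$ onto mutually orthogonal subspaces, so $\sum_i\mathrm{Var}(r_i)\le p(1-p)$. Therefore
$$EV^2=\prod_i\Big(1+\frac{\mathrm{Var}(r_i)}{(1-p)^2}\Big)\le e^{\omega}.$$
On $G$ we have $V\le\omega U$. Using the Cauchy–Schwarz inequality, we get
$$\omega\ge E[V1_G]=\beta+\mathrm{Cov}(V,1_G)\ge\beta-\sqrt{(e^\omega-1)\beta(1-\beta)}.\quad∎$$

For a grid concept, we summarize the entropies of the class-0 marginals by
$$B=\prod_{i=1}^n\frac{e^{H(P(X_i|0))}}{k_i}.$$

**Theorem 6** *On every two-class product problem, $R_{NB}\le4P(0)$. In particular, on a two-class grid concept with $l$ examples of class 0, naive Bayes misclassifies at most $4l$ examples, and $R_{NB}\le4B$.*

**Proof.** We may assume $p<1/4$. Since $R_{NB}\le p+\beta$, it suffices to show $\beta\le3p$. Suppose $\beta>3p$, and let $y=1-p\in(3/4,1)$. Note that $e^\omega-1\le\omega/(1-\omega)=p/(1-2p)$ and $(1-3p)/(1-2p)\le y$. Dividing the inequality of Lemma 5 by $\beta$ gives
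$$1\le\frac1{3y}+\sqrt{\frac y3}\le\frac1{3y}+\frac y3+\frac14\le\frac49+\frac14+\frac14<1,$$
a contradiction. Finally, $P(\mathbf X|0)$ is uniform on $l$ examples, so subadditivity of entropy gives $\log l\le\sum_iH(P(X_i|0))$. This says that $p\le B$. ∎

Neither bound can be improved by more than a constant factor, even for small priors.

**Theorem 7** *For every rational $p\in(0,1/2]$ and every $\epsilon>0$, there is a two-class grid concept with two features such that $P(0)=p$, $B\le2p$ and $R_{NB}\ge(3/2-\epsilon)p$.*

**Proof.** Take the concept constructed for Theorem 4. When $J\ne1$ it has $r_i=1/2+\eta\,a_{i,0}$, where $a_{i,0}$ is given by (4) and $\eta>0$ is as small as we wish. Replicate the values of the first feature equally, and then add new values on which the class is always 1, so that the old values form a fraction $b=2p$ of the domain. Then $P(0)=p$ and $B\le b$.

On the old values $r_1$ is unchanged, while $r_2$ is multiplied by $b$. For old examples with $J\ne1$, equation (1) gives
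$$\log\frac{f_0}{f_1}=4\eta\Big(a_{1,0}+\frac{a_{2,0}}{2-b}\Big)+O(\eta^2).$$
The expression in parentheses is positive at $(1,1)$ and negative at the other three points. For small $\eta$, the decisions on these examples are therefore unchanged, and the error is at least $b(3/4-1/K-t)$. ∎

Thus, however rare class 0 is, naive Bayes can make almost 50% more mistakes than the classifier that always answers 1.

## 5. Naive Bayes on many-feature problems

Our next question is whether additional features make the worst case worse. Let $e_n$ be the supremum of $R_{NB}$ over two-class grid concepts with $n$ features and equal priors, so that $e_2=3/4$. This quantity can be described without reference to naive Bayes.

**Theorem 8** *For $n\ge2$,*
$$e_n=\frac12+\sup_{\Omega,\,G}\ \min_{\psi\ \mathrm{additive}}E\,|1_G-\psi|,$$
*where $\Omega$ ranges over uniform state spaces with $n$ features and $G$ ranges over their halfspaces.*

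**Proof.** Let $h_G$ select class 0 exactly on $G$. On a problem with equal priors and $\phi(\mathbf x)=P(0|\mathbf x)$,
$$R(h_G)=\tfrac12+E[1_G(1-2\phi)].\tag{5}$$
The problem is blind exactly when the function $1-2\phi$, which takes values in $[-1,1]$, is orthogonal to all additive functions. By linear programming duality, as in (Dachman-Soled et al., 2015), the maximum of $E[1_G(1-2\phi)]$ over blind problems equals $\min_\psi E|1_G-\psi|$. It is attained at a rational $\phi$, so Lemma 3 gives the lower bound on $e_n$.

Conversely, take a grid concept $\phi_0$ with equal priors, with $r_i$ and $G$ as in Section 2. By (5), it suffices to find a blind $\phi$ with $E[\phi1_G]\le E[\phi_01_G]$. Consider the functions $\phi:\Omega\to[0,1]$ that satisfy this inequality, have mean 1/2, and have every $E[\phi|X_i=v]$ in the closed interval between $1/2$ and $r_i(v)$. They form a compact set containing $\phi_0$. Choose one that minimizes $\sum_{i,v}|E[\phi|X_i=v]-1/2|$.

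If it is not blind, then $E[\phi|X_i=v]>1/2>E[\phi|X_i=v']$ for some $i,v,v'$, and hence $r_i(v)>r_i(v')$. There are examples $\mathbf x,\mathbf x'$ that differ only in having $x_i=v$ and $x_i'=v'$, with $\phi(\mathbf x)>\phi(\mathbf x')$. By (2), $1_G(\mathbf x)\ge1_G(\mathbf x')$. Moving a small amount from $\phi(\mathbf x)$ to $\phi(\mathbf x')$ leaves the marginals of the other features unchanged, preserves all constraints, and decreases the sum. This is a contradiction. ∎

**Theorem 9** *For all sufficiently large $n$, $e_n>0.775$.*

**Proof.** Let each feature have $k=\lfloor n/1.29\rfloor$ values, one of which is marked. Let $Z$ count the marked values in $\mathbf X$, and let $G=\{Z=0\}$. As $n\to\infty$, the mean $\mu=EZ$ tends to 1.29, and the probabilities $\pi_j=P(Z=j)$ tend to their Poisson limits:
$$\pi_0\to0.27527\ldots,\qquad\pi_1\to0.35509\ldots,\qquad\pi_2\to0.2290\ldots.$$
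For large $n$, therefore, $\pi_1<1/2<\pi_1+\pi_2$ and $1-\pi_1<\mu/2$.

Let $\phi_1$ equal 1 when $Z=1$, equal $(1/2-\pi_1)/\pi_2$ when $Z=2$, and vanish otherwise. Let $\phi_2$ equal $1/(2-2\pi_0)$ when $Z\geq1$ and vanish otherwise. Both take values in $[0,1]$ and have mean 1/2, and
$$E[Z\phi_1]=1-\pi_1<\mu/2<E[Z\phi_2].$$
Some convex combination $\phi$ thus has $E[Z\phi]=\mu/2$. By symmetry among the features, its mean given that $X_i$ is marked is $E[Z\phi]/\mu=1/2$. Its mean given any unmarked value is then 1/2 as well, so $\phi$ is blind. It is rational and vanishes on $G$, so (5) gives $R(h_G)=1/2+\pi_0$, and Lemma 3 applies. ∎

Does the error tend to 1 as the number of features and values grows? We now show that it does not, for any priors. The idea is to find an additive function that is strongly correlated with the decisions of naive Bayes and cannot be negatively correlated with the true class. We use the sharp Khintchine inequality (Szarek, 1976): for independent uniform signs $\varepsilon_i$ and real $d_i$,
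$$E\Big|\sum_i\varepsilon_id_i\Big|\ge\Big(\frac12\sum_id_i^2\Big)^{1/2}.\tag{6}$$

**Lemma 10** *Let $A_1,\dots,A_n$ be independent real random variables with finite ranges. Let $G$ be the event $\sum_iA_i>\theta$, and let $q=\min(P(G),1-P(G))$. Then there are nondecreasing functions $\psi_i:\mathbb R\to[-1,1]$ with $E\psi_i(A_i)=0$ such that $\psi=\sum_i\psi_i(A_i)$ satisfies*
$$E\psi^2\le1\qquad\text{and}\qquad E[1_G\psi]\ge0.397\,q.$$

**Proof.** Assume $q>0$. Let $\mathbf A'$ be an independent copy of $\mathbf A$, and let $G'$ be the corresponding event. For a parameter $t>0$ chosen below, define
$$u(z)=\mathrm{sign}(z)\sqrt{1-e^{-tz^2}},\qquad\psi_i(a)=E\,u(a-A_i'),\qquad\lambda(t)=\sum_iE\,u(A_i-A_i')^2.$$
The function $u$ is odd and increasing, and $u(z)/z$ is decreasing for $z>0$. Thus each $\psi_i$ is nondecreasing, is bounded by 1 in absolute value, and has mean zero. Moreover,
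$$E\big[u(A_i-A_i')(\psi_i(A_i)-\psi_i(A_i'))\big]=2E\psi_i^2=E(\psi_i(A_i)-\psi_i(A_i'))^2.$$
The Cauchy–Schwarz inequality gives $2E\psi_i^2\le E\,u(A_i-A'_i)^2$, so that
$$E\psi^2\le\lambda(t)/2.\tag{7}$$
Writing $\Delta=1_G-1_{G'}$, we also have
$$2E[1_G\psi]=E\Big[\Delta\sum_iu(A_i-A_i')\Big].\tag{8}$$

First, we bound (8) conditionally on all the unordered pairs $\{A_i,A_i'\}$. Under this conditioning $A_i-A_i'=\varepsilon_id_i$, where the $d_i\ge0$ are fixed and the $\varepsilon_i$ are independent uniform signs (auxiliary ones when $d_i=0$). Let $W=\sum_i\varepsilon_id_i$. The two sums $\sum_iA_i$ and $\sum_iA_i'$ equal $M+W/2$ and $M-W/2$ for a fixed $M$. Therefore $\Delta$ is an odd nondecreasing function of $W$.

It follows that $c_i=E_\varepsilon[\Delta\varepsilon_i]\ge0$ and that $|\Delta|$ is a nondecreasing function of $|W|$. Let $L=E_\varepsilon|W|$. Chebyshev's association inequality gives
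$$\sum_ic_id_i=E_\varepsilon\big[|\Delta||W|\big]\ge L\,E_\varepsilon|\Delta|.$$
Jensen's inequality gives $L\ge d_i$ for every $i$. If $L>0$, then $u(d_i)\ge d_iu(L)/L$, and so
$$\sum_ic_iu(d_i)\ge u(L)\,E_\varepsilon|\Delta|.$$
This also holds when $L=0$, since both sides vanish.

Put $y=\exp(-t\sum_id_i^2/2)$. By (6), $u(L)\ge\sqrt{1-y}$. The maximum of $(1+y)\sqrt{1-y}$ on $[0,1]$ is $\sqrt{32/27}$, attained at $y=1/3$. Hence $u(L)\ge\kappa(1-y^2)$ with $\kappa=\sqrt{27/32}$. Averaging over the pairs, we obtain from (8)
$$2E[1_G\psi]\ge\kappa\,E\big[|\Delta|\rho\big],\qquad\text{where }\rho=1-e^{-t\|\mathbf A-\mathbf A'\|^2}.\tag{9}$$

Next, we remove the factor $|\Delta|$. Let $\delta_j$ be the conditional mean of $\rho$ given that exactly $j$ of the events $G,G'$ occur. The Gaussian kernel is positive definite. Applying this to the difference between the conditional distributions of $\mathbf A$ on $G$ and on its complement gives $\delta_0+\delta_2\le2\delta_1$. Since $q\le1/2$,
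$$E\rho\le(1-q)^2(\delta_0+\delta_2)+2q(1-q)\delta_1\le2(1-q)\delta_1.$$
By independence, $E\rho=1-\prod_i\big(1-E\,u(A_i-A_i')^2\big)\ge1-e^{-\lambda(t)}$. Therefore
$$E\big[|\Delta|\rho\big]=2q(1-q)\delta_1\ge q\,(1-e^{-\lambda(t)}).\tag{10}$$

Finally, we choose $t$. The function $\lambda$ is continuous and tends to 0 as $t\to0$. If $\lambda(t)=2$ for some $t$, we take that value and use (10). Otherwise $\lambda(t)<2$ for all $t$, and we take $t$ large, noting that $E[|\Delta|\rho]\to E|\Delta|=2q(1-q)\ge q$ as $t\to\infty$. In both cases $\lambda(t)\le2$ and $E[|\Delta|\rho]\ge q(1-e^{-2})$. The lemma follows from (7) and (9), because $\kappa(1-e^{-2})/2>0.397$. ∎

**Theorem 11** *On every two-class product problem, $R_{NB}<39/40$. If the priors are equal, then $R_{NB}<16/17$.*

**Proof.** Apply Lemma 10 to the representation (2), with $A_i=a_i(X_i)$. Each $\psi_i(A_i)$ has mean zero and is a nondecreasing function of $r_i(X_i)$. Hence
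$$E[1_{C=0}\,\psi]=\sum_i\mathrm{Cov}\big(r_i(X_i),\psi_i(A_i)\big)\ge0.$$
Let $T=1_{C=0}+1_G-1$. Then $|T|$ is the indicator that naive Bayes is correct, and $E[T\psi]\ge0.397q$.

The terms of $\psi$ are independent, centered and bounded by 1, so $E\psi^4\le3(E\psi^2)^2+E\psi^2\le4$. Hölder's inequality gives $E[T\psi]\le\alpha^{3/4}\sqrt2$, and thus
$$\alpha^{3/4}\ge0.28\,q.\tag{11}$$
By symmetry assume $p\le1/2$. Since $|p+\beta-1|=|ET|\le\alpha$, we have
$$\beta\ge1-p-\alpha\qquad\text{and}\qquad q\ge p-\alpha.$$

If $p=1/2$ and $\alpha\le1/17$, the right-hand side of (11) exceeds 0.123, while the left-hand side is below 0.12. This proves the second claim.

For the first claim, suppose $\alpha\le1/40$. If $p\le1/4$, then $\beta\ge0.725$, whereas Lemma 5 gives $\beta\le\frac13+\frac12\sqrt{e^{1/3}-1}<0.65$. So $p>1/4$ and $q>0.225$. Now (11) gives $\alpha^{3/4}>0.063>40^{-3/4}$, a contradiction. ∎

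Together, Theorems 9 and 11 place the worst-case accuracy for equal priors and large $n$ between $1/17$ and $0.225$, which differ by a factor of less than four.

## 6. Three or more classes

The guarantee of Theorem 11 is special to two classes. With more classes it fails already for two features.

**Theorem 12** *For every $m\ge3$ and $\epsilon>0$, there is a grid concept with two features, $m$ equally likely classes, and $R_{NB}\ge1-\epsilon$.*

**Proof.** Let both features and the class take values in $\mathbb Z_m$, with $\mathbf X$ uniform. If $x_1=x_2$, let $C=x_1$. Otherwise let $C$ be uniform on the $m-2$ remaining values. Then $P(C=x_i|x_i)=1/m$, and the other classes are equally likely by symmetry, so the problem is blind.

Let the first feature give score 3 to class $x_1$ and score 2 to class $x_1-1$. Let the second feature give score 2 to class $x_2-1$. All other scores are zero. The unique maximizer $h$ is $x_1-1$ when $x_1=x_2$, and $x_1$ otherwise. Thus $R(h)=1$, and Lemma 3 applies. ∎

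With four features, no correct decision need remain at all.

**Theorem 13** *There is a grid concept with three equally likely classes and four features, having 21, 21, 3 and 3 values, on which naive Bayes misclassifies every example. No ties occur.*

**Proof.** We define a problem with $\mathbf X$ uniform on $\mathbb Z_3^4$ and $C\in\mathbb Z_3$. Up to the order of its coordinates, each example has exactly one of the five forms below, for a unique $v\in\mathbb Z_3$. The second column counts the examples of that form for a fixed $v$. The last column gives the expected number of coordinates with $C-x_i=0,+1,-1$, summed over those examples.

| Values | Count | Class | Offsets $0,+1,-1$ |
|---|---|---|---|
| $v,v,v,v$ | 1 | $v-1$ | $0,\ 0,\ 4$ |
| $v,v,v,v+1$ | 4 | $v+1$ | $4,\ 12,\ 0$ |
| $v,v,v,v-1$ | 4 | $v-1$ with probability $5/7$, otherwise $v$ | $44/7,\ 8/7,\ 60/7$ |
| $v,v,v+1,v+1$ | 6 | $v+1$ | $12,\ 12,\ 0$ |
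| $v,v,v+1,v-1$ | 12 | $v-1$ | $12,\ 12,\ 24$ |

The totals in the last column are $240/7$, $260/7$ and $256/7$. The problem is invariant under permuting the features, and under adding the same constant to all features and the class. Hence the priors are equal, and $P(x_i|c)$ is $60/189$, $65/189$ or $64/189$ according to whether $c-x_i$ is $0$, $+1$ or $-1$. Up to a common factor, the discriminant functions are as follows.

| Values | $f_v$ | $f_{v+1}$ | $f_{v-1}$ | $NB$ |
|---|---|---|---|---|
| $v,v,v,v$ | $60^4$ | $65^4$ | $64^4$ | $v+1$ |
| $v,v,v,v+1$ | $60^3\cdot64$ | $65^3\cdot60$ | $64^3\cdot65$ | $v-1$ |
| $v,v,v,v-1$ | $60^3\cdot65$ | $65^3\cdot64$ | $64^3\cdot60$ | $v+1$ |
| $v,v,v+1,v+1$ | $60^2\cdot64^2$ | $65^2\cdot60^2$ | $64^2\cdot65^2$ | $v-1$ |
| $v,v,v+1,v-1$ | $60^2\cdot64\cdot65$ | $65^2\cdot60\cdot64$ | $64^2\cdot65\cdot60$ | $v+1$ |

The second row uses $64^3=262144>253500=65^2\cdot60$. In every row the maximum is strict, and the selected class has conditional probability zero. Lemma 2 with $K=7$ now gives the required concept. ∎

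## 7. Conclusions

We have examined how much of the optimality of naive Bayes on single-example concepts survives for arbitrary noise-free concepts under the uniform distribution. For two classes, the error is at most four times the prior of either class, and a corresponding bound holds in terms of the marginal entropies. These bounds support the trends observed by (Rish et al., 2001), and only their constants can be improved. However, naive Bayes can be much worse than guessing. Its worst-case error is exactly 3/4 for two features, and for many features it is larger but bounded away from 1. For three classes it equals 1.

The exact two-class constant for more than two features remains open. For equal priors, Theorem 8 reduces it to finding the halfspaces farthest in $\ell_1$ from additive functions, and our bounds give $0.775<\sup_ne_n\le16/17$. Another direction for future work is to find the best constant in the bound $R_{NB}\le4P(0)$, which lies between 3/2 and 4.
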